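# Additive Approximation of Optimal Transport in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahn, Mulchandani and Raghvendra showed that optimal transport on $n$ nodes with costs at most $C$ can be approximated to additive error $\delta$ in $O(n^2C/\delta+nC^2/\delta^2)$ time. Later minimum-cost flow algorithms reach any inverse polynomial error in $n^2\log^{O(1)}n$ time. Neither bound is linear in the size of the cost matrix once $C/\delta$ grows with $n$. For polynomially bounded $C/\delta$, we give a Las Vegas algorithm with expected running time $O(n^2+n^2L\log L/\log n)$, where $L=\log_2(4C/\delta)$. This is $O(n^2)$, which is optimal, whenever $C/\delta\le n^{O(1/\log\log n)}$. We also solve the transportation and assignment problems with polynomially bounded integer data exactly in $O(n^2\log\log n)$ expected time, and maximum bipartite matching in $O(n^2)$ expected time.

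## 1 Introduction

Optimal transport compares two distributions of mass by the cheapest way of moving one onto the other. An instance has demand nodes $A$ with demands $q_a\ge0$, supply nodes $B$ with supplies $p_b\ge0$, and costs $0\le c(a,b)\le C$. Put $n=|A|+|B|$, and assume that the total supply $U=\sum_bp_b$ does not exceed the total demand. A *maximum transport plan* is a non-negative matrix $\sigma$ whose column $b$ sums to $p_b$ and whose row $a$ sums to at most $q_a$. It is *$\delta$-close* if its cost $\langle c,\sigma\rangle$ exceeds the minimum by at most $U\delta$. Transport between probability distributions is the balanced case with $U=1$. The assignment problem is the balanced case with unit demands and supplies.

**Related work:** One line of work gives bounds polynomial in $C/\delta$. It includes the analysis of Sinkhorn's method by Altschuler et al. [1] and several $\tilde O(n^2C/\delta)$ algorithms [5, 14, 16]. Lahn, Mulchandani and Raghvendra [15] removed the logarithmic factors from the leading term by adapting the algorithm of Gabow and Tarjan [12].

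A second line solves minimum-cost flow to high accuracy. Van den Brand et al. [7] solve transportation on $m$ edges in $\tilde O(m+n^{1.5})$ time. General minimum-cost flow takes $m^{1+o(1)}$ time [9], also deterministically [6], and a recent preprint [17] gives $m\log^{O(1)}n$ expected time. Combinatorial algorithms achieve $\tilde O(n^2)$ for maximum flow [4] and $n^{2+o(1)}$ for minimum-cost flow [13]. To our knowledge, the best previous bound for arbitrary costs is the smaller of $O(n^2C/\delta)$ and $n^2\log^{O(1)}n$.

*Table 1: Time to compute a $\delta$-close plan when $C/\delta\le n^{O(1)}$.*

| Algorithm | Time complexity |
|---|---|
| Altschuler et al. [1] | $\tilde O(n^2(C/\delta)^3)$ |
| Blanchet et al., Jambulapati et al., Quanrud [5, 14, 16] | $\tilde O(n^2C/\delta)$ |
| Lahn et al. [15] | $O(n^2C/\delta+n(C/\delta)^2)$ |
| Almost-linear flow algorithms [6, 9, 13] | $n^{2+o(1)}$ |
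| Near-linear flow algorithms [7, 17] | $n^2\log^{O(1)}n$ |
| **This paper** | $O(n^2\log\log n)$ |
| **This paper**, for $C/\delta\le n^{O(1/\log\log n)}$ | $O(n^2)$ |

**Our results and approach:** We use a RAM with $\Theta(\log n)$-bit words and access to random words. Arithmetic and floors on the input numbers take constant time; this is needed only in Section 1.1. Throughout, $n$ is sufficiently large, and constants may depend on the exponent in a hypothesis of the form $n^{O(1)}$.

**Theorem 1.** *Let $1\le C/\delta\le n^{O(1)}$ and $L=\log_2(4C/\delta)$. There is an algorithm that always returns a $\delta$-close plan and runs in expected time*
$$O\Big(n^2+n^2\,\frac{L\log L}{\log n}\Big).$$

The proof has two parts. Section 2 gives a flow algorithm for dense networks that halves the duality gap in $O(m)$ amortized time, with no logarithmic factor. It places a barrier on a small random sample of the edges. Nearly every other edge is kept feasible by a short path of sampled edges, and is examined only when its slack, or that of a sampled edge assigned to it, changes by a constant factor. Expensive data structures therefore see only a polynomially small fraction of the edges.

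Section 3 rounds the current slacks to a few significant bits, which lets us replace the matrix by a network with $m=O(n^2\log L/\log n)$ edges. The rounding must be redone $O(L)$ times. A recursion on the precision does this while scanning the full matrix only $O(1)$ times.

**Comparison with earlier methods:** The algorithm of [15] scans the matrix in each of its $O(C/\delta)$ phases, and we keep only its rounding of demands and supplies. Improving a dual barrier along cuts, and the data structure for doing so, are due to van den Brand et al. [6]. Lazy maintenance of slacks is central to [7]. Sampling constraints goes back to Clarkson [10], and Assadi [3] uses a union bound over dual solutions for matching. The telescoping in Lemma 2.6 follows the standard analysis of Bregman proximal methods [8]. Our compression is the Four Russians method [2], in the spirit of the graph compression of Feder and Motwani [11]. Re-solving on slacks is the idea behind cost scaling [12]. The new ingredients are the constant overhead per edge in Section 2 and the recompression scheme in Section 3.

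Unlike the algorithm of [15], ours is randomized, and its constants make it impractical. We report no experiments.

**Extensions:** Section 4 derives the following exact results and shows that $\Omega(n^2)$ time is necessary in Theorem 1.

**Theorem 2.** *(a) If demands, supplies and costs are integers bounded by $n^{O(1)}$, an optimal integral plan can be found in $O(n^2\log\log n)$ expected time. (b) A maximum matching in an $n$-vertex bipartite graph can be found in $O(n^2)$ expected time.*

### 1.1 Scaling demands, supplies and costs

Normalize $U=1$ and cap every demand at $1$. Let $\alpha=\lceil2nC/\delta\rceil$. As in [15], round supplies down and demands up to multiples of $1/\alpha$. For an integer $N$ chosen in Section 3, put $\bar c=\lfloor Nc/C\rfloor$. Add a supply node $b_0$ with zero costs that balances the instance. Pad both sides to exactly $n$ nodes, using nodes with zero mass and zero costs. We keep the names $A,B,p,q$, and now have
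$$p_{b_0}\le n,\qquad \sum_{b\ne b_0}p_b\le1.\tag{1}$$
From here on, a *plan* meets these demands and supplies exactly, and $\mathrm{OPT}(M)$ is the least cost of a plan under the matrix $M$.

**Lemma 1.1.** *A plan of $\bar c$-cost at most $\mathrm{OPT}(\bar c)+G$ can be converted in $O(n^2)$ time into a maximum transport plan for the original instance with additive error at most $C(G+1)/N+\delta/2$. The conversion creates $O(n)$ new non-zero entries.*

All proofs omitted from the main text are in the supplement.

## 2 Algorithm for dense networks

**Definitions and notation:** Let $\lambda$ be the largest power of $4$ that is at most $n^{1/200}$. A *dense network* is a directed graph $H=(V,E_0\cup E_1)$ with positive costs $c_e$ and demands $d_v$ summing to zero, such that:

- $(V,E_0)$ is strongly connected and $|E_0|\le n\lambda$, so $|V|\le n\lambda$.
- The *main* edges $E_1$ all leave a set $B\subseteq V$ of $n$ nodes, no two are parallel, and $m=|E_1|$ lies in $[n^2/\lambda,n^2]$.
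- Costs and demands are multiples of $1/Q$ with absolute value at most $Q$, where $Q=n^{O(1)}$.

A *flow* is a vector $x\ge0$ on the edges whose inflow minus outflow at each $v$ equals $d_v$. The least cost of a flow is $\mathrm{OPT}(H)$. For dual weights $y\in\mathbb R^V$, the *slack* of $e=(u,v)$ is $s_e(y)=c_e+y_u-y_v$, and the dual objective is $f(y)=\sum_vd_vy_v$. Every flow satisfies
$$\sum_ex_es_e(y)=\langle c,x\rangle-f(y).\tag{2}$$
By duality, $\mathrm{OPT}(H)$ is the maximum of $f$ subject to all slacks being non-negative. We normalize $y_o=0$ at a fixed node $o$. If the slacks on $E_0$ are non-negative, then $|y_u-y_v|\le|V|Q$ for all $u,v$.

**Proposition 2.1.** *Let $1/Q\le G'\le G\le Q$ and $G\ge\mathrm{OPT}(H)$. With probability $1-\exp(-n^{\Omega(1)})$, one can compute $y$ with all slacks positive, and an acyclic flow $x$ on at most $m/\lambda$ edges with $\sum_ex_es_e(y)\le G'$, in time at most*
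$$K_1m\log(2G/G')+K_2\sum_{e\in E_1}\ln\frac{s_e(y)}{c_e}.$$
*Here $K_1$ and $K_2$ are positive constants.*

The last sum may be negative. It will telescope over successive calls.

Set
$$\omega=\lambda^{1/2},\qquad k=\lambda^{25},\qquad\beta=\lambda^{40},\qquad\Delta=m/\lambda^6.$$
Split $V$ into $\lceil|V|/\beta\rceil$ *blocks* of at most $\beta$ nodes. Let $\theta=n^{-O(1)}$ be a sufficiently small power of two, with $\theta\le1/Q$. A *grid point* is a vector $y$ whose coordinates are multiples of $\theta^3$ and whose slacks are all at least $\theta^2/2$. At a grid point, the *class* of an edge is $\lfloor\log_2s_e(y)\rfloor$, so there are $O(\log n)$ possible classes. The *bucket* $(b,I,j)$ consists of the main edges from $b$ into block $I$ whose class is $j-1$, $j$ or $j+1$.

Let $S$ contain each main edge independently with probability $1/k$. This is the only randomness, and we condition on the following event.

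**Lemma 2.2.** *With probability $1-\exp(-n^{\Omega(1)})$, we have $k|S|\le2m$, each $b\in B$ has at most $2\beta/k$ sampled edges into each block, and*
$$\Big|k\sum_{e\in S}\psi(e)-\sum_{e\in E_1}\psi(e)\Big|\le\Delta$$
*simultaneously for all functions $\psi$ of the following kinds.*

- *(F1) For grid points $y,z$: the function $\ln(s_e(y)/s_e(z))$ and its absolute value.*
- *(F2) For a grid point and any set of its buckets: the number of these buckets that contain $e$.*
- *(F3) Choose a grid point, any relations $\sim_j$ within the blocks (one for each class $j$), and any partial map $r$ with $r(b,I)\in I$. Take the indicator of the main edges $(b,v)$ for which $r(b,I)$ is undefined or $v\not\sim_jr(b,I)$, where $I$ is the block of $v$ and $j$ is the class of $(b,v)$.*

We use two results of [6]. The first is that minimum-cost flow with polynomially bounded integer data can be solved deterministically in $n^{o(1)}$ time per edge. The second is their deterministic min-ratio cut data structure, which we state for maximization and with rescaled capacities. For an edge $i$ from $v$ to $v'$, write $z(i)=z_v-z_{v'}$.

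**Lemma 2.3** ([6, Section 5]). *Consider a graph of size $n^{O(1)}$ with capacities $u_i\in[n^{-O(1)},n^{O(1)}]$, a polynomially bounded vector $\gamma\in\mathbb R^V$ with sum zero, weights $y$, and a threshold $\eta\in(0,1)$. Put $\|z\|=\sum_iu_i|z(i)|$. For some $\kappa=n^{o(1)}$, a deterministic data structure supports the following in amortized time $\kappa$ per initial edge, operation and reported edge.*

- *Insert or delete an edge, move an amount of $\gamma$ between two nodes, or read a coordinate of $y$.*
- *After each update, output $\hat\gamma=\langle\gamma,z\rangle$ and $\hat u\ge\|z\|$ for an implicit cut vector $z$, such that $\hat\gamma/\hat u\ge\kappa^{-1}\max_{z'}\langle\gamma,z'\rangle/\|z'\|$.*
- *Toggle: given $0<\xi\le1/\hat u$, add $\xi z$ to $y$. Then report a set of edges that includes every $i$ for which $u_iy(i)$ has changed by at least $\eta$ since $i$ was inserted or last reported.*

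*For every $\ell$, the first $\ell$ toggles report at most $\kappa\ell/\eta$ edges in total.*

### 2.1 The algorithm

Start at the grid point $y^0=0$ with $\mu=G/(30m)$. Progress is measured by
$$\Psi(y)=f(y)/\mu+k\sum_{e\in S}\ln s_e(y).$$
*Phase* $t$ moves from a grid point $y^t$ to a grid point $y^{t+1}$ in three steps. An *epoch* consists of $\lambda^2$ phases. A *stage* runs epochs until one of them raises $\Psi$ by at most $m/(2\lambda)$. After a stage, we stop if $15m\mu\le G'$. Otherwise we halve $\mu$ and start another stage. During phase $t$, classes and buckets refer to $y^t$.

**First step (attachment):** A main edge $(b,v)$ may be *attached* to a sampled edge $(b,v_0)$ into the same block. We call these edges a *follower* and its *leader*. An attachment has a label $j$ and a date $t_0$. Initially no edge is attached.

With $z=y^t-y^{t_0}$, we release each attachment for which
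$$|z_b-z_{v_0}|>2^{j-2}\quad\text{or}\quad|z_v-z_{v_0}|>2^{j-2}.\tag{3}$$
We then take each unattached main edge in turn, say from $b$ into $I$ and of class $j$. If bucket $(b,I,j)$ contains a sampled edge with fewer than $k$ followers of label $j$, we attach to that edge with label $j$ and date $t$. A sampled edge may follow itself.

**Second step (ascent):** We move $y$ away from $y^t$, and write $\rho_e=s_e(y)/s_e(y^t)$. We maintain a growing set $F\subseteq S$ of *disturbed* edges, which is empty at the start of each phase.

For nodes in the same block, write $v\sim_jv'$ if $v=v'$, or if some node has edges of $S\setminus F$ of class at most $j$ to both. A follower $(b,v)$ with label $j$ and leader $(b,v_0)$ is *shielded* if its leader is not in $F$ and $v\sim_{j+2}v'\sim_{j+2}v_0$ for some $v'$. Let $X$ consist of $E_0$, $S$, and all main edges that are not shielded followers. This set grows with $F$.

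The objective of this step has two kinds of *terms*. Each edge of $X$ carries a *wall*, and each edge of $S$ also carries a *spring*. A term has a force $\phi$ and a weight $w$, both functions of the ratio $\rho$ of its edge:
$$\begin{aligned}\text{wall:}\quad&\phi=w=\omega(1+1/\rho),\\
\text{spring:}\quad&\phi=k\Big(1-\lambda(\rho-1)+\tfrac\lambda2|\rho-1|-\tfrac14\chi(\rho)\Big),\qquad w=k(1+\lambda|\rho-1|).\end{aligned}$$
Here $\chi(\rho)$ is $\lambda^6(\rho-1)$ clipped to $[-1,1]$. Walls preserve feasibility. Springs reward larger slacks but charge for movement, and they charge heavily for large movement. If term $i$ was created at ratio $\rho_i^0$, the objective is
$$J=\frac{f(y)-f(y^t)}\mu+\sum_i\int_{\rho_i^0}^{\rho_i}\phi_i(r)\,\frac{dr}r.$$
It starts at zero, and creating a wall does not change it. Its derivative in direction $z$ is $\partial_zJ=f(z)/\mu+\sum_i(\phi_i/s_i)z(i)$.

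We build the data structure of Lemma 2.3 with one edge per term. Let bars denote the values recorded when a term was created or last reported. We use
$$u_i=\frac{\bar w_i}{\omega\bar s_i},\qquad\langle\gamma,z\rangle=\frac{f(z)}\mu+\sum_i\frac{\bar\phi_i}{\bar s_i}z(i),\qquad\eta=\frac1{16K_0\kappa},$$
where $K_0\ge1$ is the absolute constant in (9). While $\hat\gamma/\hat u\ge\omega/(8\kappa)$, we do the following.

1. Toggle with $\xi=\eta/\hat u$.
2. Record new values for the reported terms, and update $u$ and $\gamma$.
3. Add to $F$ each edge whose spring now has $|\bar\rho-1|>1/320$, and create walls for the edges that enter $X$.

**Third step (rounding):** If the ascent ends at $y'$, let $y^{t+1}$ be $(1-\theta)y'$ rounded to the nearest multiples of $\theta^3$. Before rounding, each slack is $(1-\theta)s_e(y')+\theta c_e\ge\theta^2$. Hence $y^{t+1}$ is a grid point, and for small enough $\theta$,
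$$s_e(y^{t+1})\ge(1-2\theta)s_e(y'),\qquad|f(y^{t+1})-f(y')|\le\mu.\tag{4}$$

**Output:** Let $Y$ be the union of the sets $X$ over the last epoch. We return the last grid point and a minimum-cost flow in the subnetwork $(V,Y)$.

**Invariants:** The following hold in every phase.

- **(I1)** After the first step, a follower of label $j$ has class within $1$ of $j$, and its leader has class within $2$ of $j$. Each sampled edge has at most $5k$ followers, and at most $\Delta$ main edges are unattached.
- **(I2)** All slacks stay positive, and every wall is created at a ratio of at least $1/2$.
- **(I3)** $|X|\le6k|F|+3\Delta$.

**Lemma 2.4.** *Each toggle raises $J$ by at least $\eta\omega/(16\kappa)$. When the ascent ends, every $z$ satisfies*
$$\partial_zJ\le\frac14\sum_i\frac{w_i}{s_i}|z(i)|.\tag{5}$$

Let $J_t$ and $W_t$ be the values of $J$ and of the total weight of the walls when the ascent ends at $y'$. Define
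$$D_t=k\sum_{e\in S}\left(\Big|\ln\frac{s_e(y')}{s_e(y^t)}\Big|+\Big|\ln\frac{s_e(y^{t+1})}{s_e(y')}\Big|\right),\qquad\Gamma_t=\Psi(y^{t+1})-\Psi(y^t)+\frac{2m}{\lambda^5}.$$
The next lemma says that the gain in $\Psi$ pays for the toggles, the movement and the walls.

**Lemma 2.5.** *Suppose a stage starts at $y$ with $\mathrm{OPT}(H)-f(y)\le30m\mu$. Then it has $O(\lambda\log n)$ epochs, and the polynomial bounds required by Lemma 2.3 hold throughout. Each of its phases terminates and satisfies*
$$J_t/2+D_t/4+W_t\le\Gamma_t.\tag{6}$$

**Correctness:** The hypothesis of Lemma 2.5 holds for the first stage. The following lemma passes it on to the next.

**Lemma 2.6.** *Let such a stage end at $\hat y$, and let $Y$ be the union of the sets $X$ in its last epoch. Then $|Y|\le m/\lambda$ and $\mathrm{OPT}(H)\le\mathrm{OPT}(V,Y)\le f(\hat y)+15m\mu$.*

*Proof.* The stopping rule gives $\sum_t\Gamma_t\le m/\lambda$ over the last epoch. By (6), $|Y|\le\sum_tW_t\le m/\lambda$.

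Let $y^*$ be an optimal dual solution for $(V,Y)$, with slacks $s^*$. These are non-negative on $Y\supseteq S\cup E_0$. Put $R(y)=k\sum_{e\in S}s_e^*/s_e(y)$. At every grid point, $0\le R\le n^{O(1)}$.

Take a phase $t$ of the last epoch, and let its ascent end at $y'$ with slacks $s'$. Apply (5) to $z=y^*-y'$. Since $z(i)=s_i^*-s_i'$ and $|z(i)|\le s_i^*+s_i'$,
$$\frac{f(y^*)-f(y')}\mu+\sum_i\Big(\phi_i-\frac{w_i}4\Big)\frac{s_i^*}{s_i'}\le\sum_i\Big(\phi_i+\frac{w_i}4\Big).$$
A wall has $\phi-w/4\ge0$ and $\phi+w/4\le2w$. A spring has
$$\phi-w/4\ge k(\lambda+\tfrac12-\lambda\rho),\qquad\phi+w/4\le2k(1+\lambda|\ln\rho|).$$
Consequently
$$\frac{f(y^*)-f(y')}\mu+(\lambda+\tfrac12)R(y')-\lambda R(y^t)\le4m+2\lambda D_t+2W_t\le12m.$$

From $y^{t+1}$ to $\hat y$, the potential $\Psi$ falls by at most $2m/\lambda^3$, because every $\Gamma_t\ge0$. Its logarithmic part changes by at most $\sum D_t\le4m/\lambda$. With (4), this gives $f(y')\le f(\hat y)+m\mu$. Also by (4), $(\lambda+\frac12)R(y')\ge(\lambda+\frac14)R(y^{t+1})$. Thus
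$$\frac{f(y^*)-f(\hat y)}\mu+(\lambda+\tfrac14)R(y^{t+1})-\lambda R(y^t)\le13m.$$

Suppose the first term exceeded $15m$. Then $R(y^t)\ge(1+\frac1{4\lambda})R(y^{t+1})+1$ in all $\lambda^2$ phases of the epoch. So $R\ge e^{\Omega(\lambda)}$ at its start, contradicting $R\le n^{O(1)}$. ∎

By (2), the output satisfies $\sum_ex_es_e(y)\le G'$. The flow is acyclic because it is optimal on $Y$ and costs are positive.

**Efficiency:** There are $O(\log(2G/G'))=O(\log n)$ stages, and hence at most $\lambda^4$ phases.

**Lemma 2.7.** *The algorithm can be implemented in $O(m+\sum_t\Gamma_t)$ time.*

In each stage $f/\mu$ rises by at most $30m$, and the logarithmic part of $\Psi$ telescopes across stages. Applying (F1) to the output $y$ and to $y^0=0$ gives
$$\sum_t\Gamma_t\le O(m\log(2G/G'))+\sum_{e\in E_1}\ln\frac{s_e(y)}{c_e}.$$
This proves Proposition 2.1.

## 3 Algorithm for the scaled instance

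**Definitions and notation:** We return to the instance of Section 1.1. For a non-negative integer matrix $M$ and weights $y$ on $A\cup B$, let $M^y(a,b)=M(a,b)+y_b-y_a$. Every plan satisfies $\langle M^y,\sigma\rangle=\langle M,\sigma\rangle-f(y)$, where $f(y)=\sum_aq_ay_a-\sum_bp_by_b$.

A *$G$-solution* for $M$ is a pair $(y,\sigma)$ in which $y$ is integral, $M^y\ge0$, and $\sigma$ is a plan with at most $2n^2/\lambda$ non-zero entries and $\langle M^y,\sigma\rangle\le G$. It satisfies
$$\mathrm{OPT}(M^y)\le G,\qquad\langle M,\sigma\rangle\le\mathrm{OPT}(M)+G.\tag{7}$$

Split the rows into consecutive *groups* of $g$, the last possibly shorter. Suppose the entries have fixed-length codes, decodable in constant time, and $g$ codes fit in $\frac12\log_2\lambda$ bits. The matrix is *$g$-packed* if, for each group and column, these codes are stored as one string, called a *pattern*. Define
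$$\Phi_g(M)=\sum_{\text{groups }I}\ \sum_{b\in B}\ln\Big(1+\min_{a\in I}M(a,b)\Big).$$

Columns that have the same pattern in a group can reach that group through one shared node. Applying Proposition 2.1 to the resulting network gives the next lemma.

**Lemma 3.1.** *Let $M$ be $g$-packed with largest entry $Z\le n^{O(1)}$. Let $\max\{1,\mathrm{OPT}(M)\}\le G\le n^{O(1)}$ and $n^{-O(1)}\le G'\le G$. With probability $1-\exp(-n^{\Omega(1)})$, one can compute a $G'$-solution $(y,\sigma)$ with $\|y\|_\infty\le Z+4$ in time at most*
$$O\big((n^2/g)\log(2G/G')\big)+K_2\big(\Phi_g(M^y)-\Phi_g(M)\big).$$

### 3.1 The algorithm

The recursion has levels $0,\dots,h$. Set
$$h=\lceil\log_2L\rceil,\qquad N=4^h\,2^{2^h},\qquad\varepsilon_i=\tfrac1{16}\,2^{-2^{h-i}}.$$
Then $N=2^{O(L)}$, $\varepsilon_h=1/32$, and $\varepsilon_i=(4\varepsilon_{i+1})^2$.

For an integer $x\ge0$, let $[x]_i$ keep its leading $2^{h-i}+7$ binary digits and set the others to zero. Thus $[x]_i\le x\le(1+\varepsilon_i/4)[x]_i$. We show below that all entries stay at most $2^{O(L)}$. So $[x]_i$ has a floating-point code of $2^{h-i}+O(\log L)$ bits, where we use the same exponent length at all levels.

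A matrix of level $i\ge1$ has entries of the form $[x]_i$. It is stored $g_i$-packed, with $g_i$ the largest possible power of two. If even one code is too long, it is stored as a plain array and $g_i=1$. The only matrix of level $0$ is the plain array $\bar c$, with $g_0=1$. The $g_i$ are non-decreasing, and level $h$ is packed because $L=O(\log n)$. For $i\ge1$,
$$1/g_i=O\big((2^{h-i}+\log L)/\log n\big).\tag{8}$$

**Lemma 3.2.** *Let $M$ have level $i<h$, and let $y$ be integral with $0\le M^y\le2^{O(L)}$. In $O(n^2/g_i)$ time one can build a matrix $\tilde M$ of level $i+1$ with $\tilde M\le M^y\le(1+\varepsilon_{i+1})\tilde M$.*

*Proof.* If $M$ is a plain array, round each entry of $M^y$. Otherwise, for each group $I$ and each pattern $P$ occurring in it, compute $\nu=\min_{a\in I}(P_a-y_a)$, where $P_a$ is the entry encoded for row $a$. For a column $b$ with this pattern, $M^y(a,b)$ is the sum of the non-negative integers $P_a-y_a-\nu$ and $\nu+y_b$. Set
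$$\tilde M(a,b)=\big[(P_a-y_a-\nu)+[\nu+y_b]_{i+1}\big]_{i+1}.$$
The two roundings lose a factor of at most $(1+\varepsilon_{i+1}/4)^2\le1+\varepsilon_{i+1}$.

The new codes for the whole group depend only on $I$, $P$ and the code of $[\nu+y_b]_{i+1}$. There are at most $\lambda$ possibilities per group. We compute each when it is first needed and keep it in a table, at total cost $O(n\lambda)$. Each pair $(I,b)$ then takes constant time, including the concatenation of $g_{i+1}/g_i$ consecutive strings into new patterns. ∎

**Solve procedure:** The call $\mathrm{Solve}(i,M,G)$ receives a matrix of level $i$ with $\mathrm{OPT}(M)\le G$. If $i=h$, it applies Lemma 3.1 with $G'=G/32$. Otherwise it sets $y=0$ and performs the following steps twice, first with $\tilde G=G$ and then with $\tilde G=4\varepsilon_{i+1}G$.

1. Build $\tilde M$ from $M$ and $y$ by Lemma 3.2.
2. Compute $(z,\sigma)=\mathrm{Solve}(i+1,\tilde M,\tilde G)$, and replace $y$ by $y+z$.

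It returns $y$ and the second plan. The top call is $\mathrm{Solve}(0,\bar c,N)$, and $\mathrm{OPT}(\bar c)\le N$ by (1).

**Invariants:** The bound $G$ at a leaf is $N$ times a subproduct of $4\varepsilon_1,\dots,4\varepsilon_h$. The full product is at least $1/N$, so $1\le G\le N$, as Lemma 3.1 requires.

Every matrix formed is entrywise at most $\bar c^{\,y}$, where $y$ is the sum of the weights returned by all leaves so far. If $Z$ bounds the entries of $\bar c^{\,y}$, then $3Z+8$ bounds them after the next leaf. There are $2^h\le2L$ leaves, so all entries are at most $2^{O(L)}$.

**Correctness:** We show by induction that $\mathrm{Solve}(i,M,G)$ returns an $\varepsilon_iG$-solution. Level $h$ is Lemma 3.1. For $i<h$, write $\varepsilon=\varepsilon_{i+1}$, and suppose $\mathrm{OPT}(M^y)\le\tilde G$ before one of the two rounds. The recursive call is valid because $\tilde M\le M^y$. Its output has $M^{y+z}\ge\tilde M^z\ge0$, and $\langle\tilde M,\sigma\rangle\le2\tilde G$ by (7). Hence
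$$\langle M^{y+z},\sigma\rangle\le\langle\tilde M^z,\sigma\rangle+\varepsilon\langle\tilde M,\sigma\rangle\le4\varepsilon\tilde G.$$
By (7), the first round establishes the hypothesis of the second. The second ends with the bound $(4\varepsilon)^2G=\varepsilon_iG$.

By Lemma 1.1, the final error is at most $C(\varepsilon_0+1/N)+\delta/2\le\delta$.

**Efficiency:** By (8), all uses of Lemma 3.2 together cost
$$O(n^2)+\sum_{i=1}^{h-1}2^i\cdot O\Big(n^2\,\frac{2^{h-i}+\log L}{\log n}\Big)=O\Big(n^2+n^2\,\frac{L\log L}{\log n}\Big).$$

For the leaves, put $\Phi=\Phi_{g_h}$ and $m=n\lceil n/g_h\rceil=O(n^2\log L/\log n)$. Call $\Phi(M^y)-\Phi(M)$ the *rise* of a call with input $M$ and output $y$. In each round,
$$\Phi(\tilde M^z)\le\Phi(M^{y+z}),\qquad\Phi(\tilde M)\ge\Phi(M^y)-m.$$
So the rises of the two children of a call sum to at most its own rise plus $2m$. The top call has rise $O(mL)$, and there are $O(L)$ calls. The rises of the leaves therefore sum to at most $O(mL)$. By Lemma 3.1, the leaves take $O(mL)$ time in total.

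Each leaf uses a fresh sample, so all leaves succeed with probability $1-o(1)$. We abort any run that exceeds the time bound, check in $O(n^2)$ time that the output is an $\varepsilon_0N$-solution, and restart on failure. This proves Theorem 1.

## 4 Extensions and Conclusion

We first prove Theorem 2. For (a), apply Theorem 1 with $\delta=1/(2U)$. The resulting plan has $O(n^2/\lambda)$ non-zero entries and costs at most $1/2$ more than the optimum. Solve the problem restricted to these entries exactly by [6], in $o(n^2)$ time. Its integral optimum has integer cost, so it is optimal for the whole instance.

For (b), pad both sides to $n$ nodes, each of mass $1/n$. Give edges cost $0$ and non-edges cost $1$. Condition (1) holds with any column as $b_0$, and the matrix can be $g$-packed with $g=\Theta(\log n)$. Apply Lemma 3.1 once, with $G=1$ and $G'=1/(2n)$, checking and restarting as before. The entries of $M^y$ are $O(1)$, so this takes $O((n^2/g)\log n)=O(n^2)$ time. Solving exactly on the support gives an optimal assignment, whose zero-cost pairs form a maximum matching.

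The term $n^2$ in Theorem 1 is necessary, by a standard argument. Take $r=n/2$ nodes on each side, with supplies $1/r$ and demands $1$. Give each column one zero in an independent uniform position, and ones elsewhere. A $\frac12$-close plan puts at least half its mass on the zeros. Fix the algorithm's coins and all columns but one. Its first $r/8$ probes of that column find the zero with probability at most $1/8$. If it stops within $r/8$ probes without finding the zero, its output does not depend on the zero's position. That event contributes at most $1/r$ to the expected fraction of the column's supply placed on the zero. So, in expectation, a constant fraction of the columns receive more than $r/8$ probes.

Theorem 1 is thus optimal for $2\le C/\delta\le n^{O(1/\log\log n)}$, and within a factor $O(\log\log n)$ of optimal at every inverse polynomial accuracy. Two questions remain open.

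- Can the assignment problem with polynomially bounded costs be solved in $O(n^2)$ time?
- Can these bounds be achieved deterministically, or by a practical algorithm?

## Supplement A: Proof of Lemma 1.1

Let $w^*$ be the original optimum. Decrease an optimal plan until it ships the rounded supplies, and meet the remaining demand from $b_0$. This shows that $\mathrm{OPT}(\bar c)\le Nw^*/C$.

Delete $b_0$ from the given plan. The remaining mass is at most $1$, and $c\le(C/N)(\bar c+1)$, so its cost is at most $w^*+C(G+1)/N$. Remove the excess, at most $1/\alpha$, at each demand node. Together with the rounding of the supplies, this leaves at most $n/\alpha$ supply unshipped. Send it greedily to unmet demand. This uses $O(n)$ entries and costs at most $nC/\alpha\le\delta/2$. ∎

## Supplement B: Proof of Lemma 2.2

The first two claims follow from Chernoff bounds, since $\beta/k=\lambda^{15}$.

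The families (F1)–(F3) do not depend on $S$. A member is specified by at most two grid points, $O(\log n)$ bits for each pair of nodes in a common block, and $O(\log n)$ bits for each pair $(b,I)$. The logarithm of the number of members is therefore
$$O\big((|V|\beta+n\lceil|V|/\beta\rceil)\log n\big)=O(n^2\lambda^{-39}\log n).$$
Every member has absolute value $O(\log n)$. By Bernstein's inequality, a fixed member fails with probability at most
$$2\exp\Big(-\Omega\Big(\frac{\Delta^2}{mk\log^2n}\Big)\Big)\le2\exp\Big(-\Omega\Big(\frac{n^2\lambda^{-38}}{\log^2n}\Big)\Big).$$
A union bound finishes the proof. Since the event covers all members at once, we may apply it to functions chosen after seeing $S$. ∎

## Supplement C: Proof of Lemma 2.4

Before a toggle, every term has $u_i|s_i-\bar s_i|\le\eta$, and the toggle has norm at most $\eta$. So along the whole segment it traverses,
$$|s_i/\bar s_i-1|\le2\eta\omega/\bar w_i\le2\eta.$$
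For a wall, it follows that $\phi=w$ is within a factor $1\pm O(\eta)$ of its recorded value. For a spring, $\bar w\ge k\bar\rho$ gives $|\rho-\bar\rho|\le2\eta\omega/k$. Its functions $\phi$ and $w$ are $k\lambda^6$-Lipschitz, so they differ from their recorded values by at most $2\eta\omega\lambda^6\le\eta\bar w$. In both cases $|\phi|\le2w$. Hence, for an absolute constant $K_0\ge1$,
$$\Big|\frac{\phi_i}{s_i}-\frac{\bar\phi_i}{\bar s_i}\Big|\le K_0\eta\omega u_i,\qquad\Big|\frac{w_i}{s_i}-\omega u_i\Big|\le K_0\eta\omega u_i.\tag{9}$$
In particular, $|\partial_zJ-\langle\gamma,z\rangle|\le\omega\|z\|/(16\kappa)$.

Integrating along a toggle, $J$ rises by at least $\eta\omega/(8\kappa)-\eta\omega/(16\kappa)=\eta\omega/(16\kappa)$.

When the ascent ends, Lemma 2.3 gives $\langle\gamma,z\rangle\le\omega\|z\|/8$ for all $z$. Thus $\partial_zJ\le\frac3{16}\omega\|z\|$. By (9), $\sum_i(w_i/s_i)|z(i)|\ge\frac{15}{16}\omega\|z\|$, which proves (5). ∎

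## Supplement D: Proof of the invariants

**Proof of (I1):** At its date, a follower has slack in $[2^j,2^{j+1})$ and its leader has slack in $[2^{j-1},2^{j+2})$. If (3) has not released it, these slacks have changed by at most $2^{j-1}$ and $2^{j-2}$, respectively. This gives the claims about classes. The followers of one leader thus have at most five labels, with at most $k$ followers per label.

Suppose an edge of class $j$ from $b$ into $I$ stays unattached. Then every sampled edge of the bucket $E'=(b,I,j)$ has $k$ followers of label $j$, and all these followers lie in $E'$. So at most $|E'|-k|E'\cap S|$ edges of $E'$ are unattached. Summing over all such buckets and applying (F2) gives the bound $\Delta$.

**Proof of (I2):** By Supplement C, an edge with a wall keeps a positive slack during a toggle. Also by Supplement C, an edge that is in $S\setminus F$ before a toggle has $|\rho-1|\le1/160$ throughout it.

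The endpoints of a shielded edge $e$ of label $j$ are joined, ignoring directions, by at most five edges of $S\setminus F$. Each has slack below $2^{j+3}$ at $y^t$. Hence, up to the end of the toggle,
$$|s_e(y)-s_e(y^t)|\le5\cdot2^{j+3}/160=2^{j-2}\le s_e(y^t)/2.$$
If $e$ then loses its shield, it receives a wall before the next toggle, at a ratio of at least $1/2$.

**Proof of (I3):** Let $r(b,I)$ be the head of an edge of least class among the edges of $S\setminus F$ from $b$ into $I$, if there is one. Let $E'$ be the set described in (F3) for this map and the current relations. No edge of $S\setminus F$ lies in $E'$, because its tail $b$ witnesses the required relation. So $E'\cap S\subseteq F$, and $|E'|\le k|F|+\Delta$.

Consider a follower $(b,v)\notin E'$ of label $j$ whose leader $(b,v_0)$ is not in $F$. Both edges are outside $E'$ and have class at most $j+2$. Therefore $v\sim_{j+2}r(b,I)\sim_{j+2}v_0$, and the follower is shielded.

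So $X$ is covered by $E'$, the at most $5k|F|$ followers of disturbed leaders, the at most $\Delta$ unattached edges, and $E_0\cup S$. The last set also has at most $\Delta$ edges. ∎

## Supplement E: Proof of Lemma 2.5

Consider any moment between toggles, and let $\ell$ be the number of toggles so far in the phase. For each edge of $F$, the quantity $|\rho-1|$ has crossed the interval $[1/640,1/320]$. On this interval its spring has weight $\Omega(k\lambda)$. By (9), the crossing contributes $\Omega(k\lambda/\omega)$ to the total norm of the toggles, which is at most $\ell\eta$. Since $J\ge\ell\eta\omega/(16\kappa)$, we get $k|F|=O(\kappa J/\lambda)$. By (I3),
$$|X|\le O(\kappa J/\lambda)+3\Delta.\tag{10}$$

Next we bound the integrals in $J$. The expression $-\lambda(r-1)+\frac\lambda2|r-1|$ has the sign of $1-r$, and $\int_1^\rho\chi(r)\,dr/r\ge|\ln\rho|-2\lambda^{-6}$. So a spring contributes at most
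$$k\big(\ln\rho-\tfrac14|\ln\rho|+\lambda^{-6}\big).$$
By (I2), a wall has $\rho^0\ge1/2$ and $\rho\le n^{O(1)}$. It contributes
$$\omega\big(\ln(\rho/\rho^0)+1/\rho^0-1/\rho\big)\le O(\omega\log n)-w.$$
Let $D=k\sum_{e\in S}|\ln\rho_e|$, and let $W$ be the current total weight of the walls. Summing the contributions gives
$$J+D/4+W\le\Psi(y)-\Psi(y^t)+2\Delta+O(\omega|X|\log n).$$
Substitute (10). Since $\omega\kappa\log n=o(\lambda)$, we obtain
$$J/2+D/4+W\le\Psi(y)-\Psi(y^t)+m/\lambda^5.\tag{11}$$
By (4), the third step contributes at most $\Psi(y^{t+1})-\Psi(y')+2$ to $D_t$. Together with (11), this gives (6).

We prove the remaining claims by induction over the toggles and phases of the stage. Every $y$ with positive slacks has $\Psi(y)\le\mathrm{OPT}(H)/\mu+O(m\log n)$, and the stage starts within $O(m\log n)$ of this bound. Each epoch other than the last raises $\Psi$ by more than $m/(2\lambda)$, so there are $O(\lambda\log n)$ epochs.

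By (6), the completed phases of the current epoch lower $\Psi$ by at most $2m/\lambda^3$. The right side of (11) is therefore always $O(m\log n)$. This bounds $J$, so the ascent terminates. It also bounds $W$, so every edge of $X\supseteq S$ has $1/\rho=O(m\log n)$. Hence all recorded slacks and capacities lie between $n^{-O(1)}$ and $n^{O(1)}$, and $\gamma$ is polynomially bounded, as the next update requires. ∎

## Supplement F: Proof of Lemma 2.7

**First step:** Keep each follower in two doubly linked lists, one indexed by (leader, label, date) and one by $(v,v_0,\text{label},\text{date})$. Each test in (3) has the same outcome for a whole list of the corresponding kind. There are $O((|S|+|V|\beta)\lambda^4\log n)=O(\Delta)$ lists, addressed through arrays, and we test all of them in each phase. In $O(\Delta)$ time we also list, for each bucket, the sampled edges that have room for a follower.

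Grid points have $O(\log n)$-bit coordinates, so a class can be computed in constant time by table lookup. Each release and each attempt to attach thus takes constant time. By (I1), the first steps cost $O(m)$ initially, $O(\Delta)$ per phase, and $O(1)$ per release.

When a follower is released, (3) implies that its slack or its leader's has changed by more than $2^{j-3}$ since the date of the attachment. Both slacks were below $2^{j+2}$ at that date, so the logarithm of one of them has changed by at least $1/40$. Let $\psi_t(e)=|\ln(s_e(y^{t+1})/s_e(y^t))|$. Charge the release to the movement of the two edges during the attachment. By (I1) and (F1), the number of releases is at most
$$40\sum_t\Big(\sum_{e\in E_1}\psi_t(e)+5k\sum_{e\in S}\psi_t(e)\Big)\le40\sum_t(6D_t+\Delta).$$

**Second step:** Phase $t$ has $O(\kappa^2J_t/\omega)$ toggles, $O(\kappa^4J_t/\omega)$ reports, and at most $2W_t/\omega$ terms. The inequalities of Lemma 2.4 tolerate inverse polynomial errors, at the cost of adjusting $K_0$, so polylogarithmic precision suffices in this step. By (6), its data structure operations take $n^{o(1)}\Gamma_t/\omega=O(\Gamma_t)$ time.

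To maintain $X$, keep a count of the witnesses of $v\sim_jv'$ for each $j$ and each pair in a block. Initializing and decrementing these counts costs $O(|S|(\beta/k)\log n)=O(\Delta)$ per phase. When a count reaches zero, recompute the two-step relation for that block and that $j$ in $O(\beta^3)$ time. Including the initial computation, this costs $O(|V|\beta^4\log n)=O(n\lambda^{161}\log n)=O(\Delta)$ per phase.

The followers that lose their shields form whole lists from the first step. We traverse each such list once, in $O(\Delta+|X|)$ time per phase.

**Remaining work:** The third step and the evaluation of $\Psi$ to additive error $1$ take $O(\Delta)$ time per phase. The final flow computation takes $|Y|\,n^{o(1)}=O(m)$ time. There are at most $\lambda^4$ phases and $\lambda^4\Delta\le m$, so (6) gives a total of $O(m+\sum_t\Gamma_t)$. ∎

## Supplement G: Proof of Lemma 3.1

Put $\zeta_b=1$ for $b\ne b_0$, $\zeta_{b_0}=1/n$, and $\pi_b=\zeta_b+1/n$. Build a network $H$ whose nodes are $A$, $B$, a root $o$, and one node $(I,P)$ for each group $I$ and each pattern $P$ occurring in it. The demands are $q_a$ on $A$, $-p_b$ on $B$, and zero elsewhere. The edges are:

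- a main edge $b\to(I,P)$ of cost $\min P+\zeta_b$, whenever column $b$ has pattern $P$ in $I$;
- an edge $(I,P)\to a$ of cost $P_a-\min P+1/n$, for each $a\in I$;
- edges of cost $Z+1$ in both directions between $o$ and every other node.

Each group has at most $\sqrt\lambda$ patterns, so there are $O(n\sqrt\lambda)$ edges of the last two kinds. Thus $H$ is a dense network with $m=n\lceil n/g\rceil$, and it can be built in $O(m)$ time.

The unique path from $b$ to $a$ that avoids $o$ costs $M(a,b)+\pi_b$. A path through $o$ costs at least $2Z+2$, which is no less. By (1), $\sum_bp_b\pi_b\le4$, so $\mathrm{OPT}(H)\le5G$. Apply Proposition 2.1 with bounds $5G$ and $G'$, and let $(z,x)$ be its output. The root edges force $\|z\|_\infty\le Z+1$.

Simple paths from $B$ to $A$ have at most six edges. So the acyclic flow $x$ decomposes in $O(m)$ time into at most $m/\lambda+2n$ such paths. Their endpoints define a plan $\sigma$.

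Let $z'$ be the restriction of $z$ to $A\cup B$, with $\pi_b$ added at each $b\in B$. Then $M^{z'}(a,b)$ is the sum of the two positive slacks on the direct path from $b$ to $a$. No other path from $b$ to $a$ has smaller total slack. Hence $\langle M^{z'},\sigma\rangle\le\sum_ex_es_e(z)\le G'$.

We make the weights integral by a common shift. For uniform $\tau\in[0,1)$, the vector $y=\lfloor z'+\tau\rfloor$ has expectation $z'$. Sorting the fractional parts therefore finds, in $O(n\log n)$ time, a shift with $f(y)\ge f(z')$. For this shift, $\langle M^y,\sigma\rangle\le G'$ and $\|y\|_\infty\le Z+4$. Moreover, $M^y>M^{z'}-1>-1$, so $M^y\ge0$ by integrality. Thus $(y,\sigma)$ is a $G'$-solution.

Finally, a main edge $e$ from $b$ to $(I,P)$ has $s_e(z)\le M^{z'}(a,b)<1+M^y(a,b)$ for every $a\in I$. Its cost is $1+\min P$, except for the at most $n$ main edges leaving $b_0$, whose cost is at least $(1+\min P)/n$. Therefore
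$$\sum_{e\in E_1}\ln\frac{s_e(z)}{c_e}\le\Phi_g(M^y)-\Phi_g(M)+n\ln n.$$
Substituting this into Proposition 2.1 gives the stated running time. ∎
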